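\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\Large\bf Sharp Distribution-Free Bounds for the False Detection\\[4pt] Probability of Moving Window Charts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
Suppose that a moving sum of $w$ independent, identically distributed observations exceeds its alarm limit with probability at most $\alpha$ at any one time. We prove an explicit bound for the false detection probability (FDP) over $L$ steps that holds for every distribution and every window width. As $\alpha\to0$ with $L/w$ fixed, the bound is $(2+o(1))(L/w)\,\alpha\ln(1/\alpha)$. Normal observations attain this value, so the normal distribution is asymptotically least favourable. No exponential family, moment or smoothness condition is used. The main tool is an entropy inequality for the records of a random walk. We also find the sharp worst-case FDP of the generalized moving average chart with concave limits, and of multi-parameter charts with convex acceptance regions. The latter include the likelihood ratio chart, its Bartlett adjustment and the $t$ chart.
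\end{quote}

\noindent{\bf Key Words:} False detection probability; Least favourable distribution; Moving average chart; Relative entropy; Scan statistic; Transient signal.

\section{Introduction}
Let $X_i$, $i\in\mathbb Z$, be independent observations with in-control distribution $F$. A transient signal replaces $F$ by another distribution for $L$ consecutive observations. Write $S_{t;w}=X_{t-w+1}+\dots+X_t$. The moving average (MA) chart stops at
\[
\tau_{MA}=\inf\{t>0: S_{t;w}>c\}.
\]
Its window is already full at time 1, so the chart is in the steady state. Its false detection probability (FDP) is $P(\tau_{MA}\le L)$, which is also the tail probability of the classical scan statistic. Its power of detection (POD) is the probability of the same event when the signal occupies times $1,\dots,L$.

For exponential families, Wu (2022) proposed to transform the window sum into the nearly standard normal adjusted signed likelihood ratio $R_t^*$, and to stop when $R_t^*>b$. The attraction is that the limit $b$ should then depend little on the model. This was supported by simulations and by the approximation
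\begin{equation}\label{wu}
\mathrm{FDP}\approx \frac{L}{w}\,b\,\phi(b)\times(\text{a model-dependent overshoot factor}),
\end{equation}
where $\phi$ is the standard normal density. But a monotone transformation only calibrates the alarm probability $\alpha$ of a single window. The proposal therefore raises a general question: how large can the FDP be when $\alpha$ is all that is known?

To our knowledge, the available answers for arbitrary $F$ are Bonferroni's bound $L\alpha$ and the product bound $1-(1-\alpha)^L$ (Lai (1974), Sokolov, et al.\ (2023)). Neither gains from the overlap of the windows. More precise results need more information. Slepian (1961) treated the Brownian case, and the approximation of Haiman (2007) requires the law of the scan over two short horizons. Fang and Siegmund (2016) obtained rates of convergence in a fixed exponential family with $c/w$ fixed. For windows of varying width, Kabluchko and Wang (2014) and K\"ohne and Mies (2025) impose tail conditions. The permutation and rank scans of Arias-Castro, et al.\ (2018) address the different problem of calibrating a retrospective test from the data.

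We show that the overlap always helps at least as much as in the normal case, to first order. In Section 2 we prove a finite-sample inequality which replaces Bonferroni's factor $L$ by about $2(L/w)\ln(1/\alpha)$, and we show that the constant 2 is best possible. In Section 3 we treat the generalized MA chart, which is used when the signal length is unknown. In Section 4 we treat vector observations and convex acceptance regions, and show that convexity cannot be dropped.

Our proofs start by splitting an alarm according to where the statistic is maximal, a familiar device in this subject (cf.\ Siegmund (1988)). The usual next step is a local limit theorem under an exponentially tilted measure. We replace it by entropy inequalities that are valid for every $F$ (Lemmas 1 and 4). The factor $2\ln(1/\alpha)$ is analogous to the one in the level-one inequality for Boolean functions, which has an entropy proof due to Impagliazzo, et al.\ (2014). Lemma 3 is similar in spirit to the local tail bounds of Devroye and Lugosi (2008) and Keller and Klein (2019). Those results do not concern a maximum over windows.

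Throughout, $0<\alpha\le1$, $0<\gamma<1$, and
\[
\lambda=\ln(e/\alpha),\qquad \kappa=-\ln(1-\gamma).
\]
The letter $K$ denotes absolute constants, and $E[\xi;A]$ means $E[\xi1_A]$.

\section{FDP of the MA and Signed Likelihood Ratio Charts}

\begin{theorem}
{\rm(a)} Let $F$ be any distribution on $\mathbb R$, let $w,L\ge1$, and suppose that $P(S_{1;w}>c)\le\alpha$. With $B=\max(2,\lfloor w/L\rfloor+1)$,
\begin{equation}\label{main}
P(\tau_{MA}\le L)\le \frac{2L\alpha}{w}\,\inf_{0<\gamma<1}\frac{\lambda+B\kappa}{\gamma}
\le \frac{2L\alpha}{w}\bigl(\lambda+\sqrt{2B\lambda}+B\bigr).
\end{equation}
{\rm(b)} Fix $T>0$. Let $\Psi(\alpha,T)$ be the supremum of $P(\tau_{MA}\le L)$ over all $F,c,w,L$ with $L\le Tw$ and $P(S_{1;w}>c)\le\alpha$. Then
\[
\Psi(\alpha,T)\sim 2T\alpha\ln(1/\alpha)\qquad(\alpha\to0).
\]
The same relation holds when the supremum is restricted to normal $F$.
\end{theorem}

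We use three standard facts. Here $D$ denotes relative entropy.
\begin{enumerate}
\item[(i)] If $\ln Z$ is bounded and $\int Z\,dF^n=1$, then $\int\ln Z\,dQ\le D(Q\|F^n)$ for every law $Q$ on $\mathbb R^n$.
\item[(ii)] Take $B$ disjoint blocks of $\ell$ observations from an i.i.d.\ sample from $F$. If $Q_1,\dots,Q_B$ are their conditional laws given an event $G$, then
\[
\sum_{i=1}^B D(Q_i\|F^\ell)\le-\ln P(G).
\]
This is superadditivity of relative entropy (see Csisz\'ar (1984)). By convexity of $D$, it remains true when each block is put in a uniformly random order.
\item[(iii)] Let $\xi\ge0$ and $a\ge0$ satisfy $P(\xi\ge z)\le e^{a-\gamma z}$ for all $z\geq0$. If $P(A)\le\alpha$, then
\[
E[\xi;A]\le\frac{\alpha(\lambda+a)}{\gamma},\qquad E[\xi^2;A]\le\frac{\alpha\{(\lambda+a)^2+1\}}{\gamma^2}.
\]
Indeed, the upper $s$-quantile of $\xi$ is at most $(a-\ln s)/\gamma$, and we integrate this bound or its square over $0<s<\alpha$.
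\end{enumerate}

The first lemma is the source of the constant 2. The times at which $R_j=0$ are the record times of the walk with steps $U_j-V_j$. The lemma bounds from below the entropy needed to produce records at a given rate when only the law of the $U_j$ may be changed.

\begin{lemma}
Let $V_1,\dots,V_\ell$ be i.i.d.\ from a continuous distribution $F$. Let $(U_1,\dots,U_\ell)$ be independent of them, with an arbitrary joint law $Q$. Put
\[
R_0=0,\qquad R_j=(R_{j-1}+V_j-U_j)^+,\qquad x=\frac1{\ell+1}\sum_{j=0}^{\ell}P(R_j=0).
\]
Then $\gamma(\ell+1)x^2/2\le D(Q\|F^\ell)+\kappa$.
\end{lemma}

\begin{proof}
Put $n=\ell+1$ and append independent variables $U_n,V_n$ with law $F$. This leaves the relative entropy unchanged. Let $\pi$ be the average of the laws of $R_0,\dots,R_{n-1}$. It has mass $x$ at zero. It has no other atom, because $V_j$ is continuous and independent of $(R_{j-1},U_j)$. With $Y_j=R_{j-1}+V_j$, the average of the laws of $Y_1,\dots,Y_n$ is the continuous law $\pi*F$. Define
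\[
g(r)=1-\gamma\,\pi(-\infty,r),\qquad
\tilde g(y)=\int g(y-u)\,F(du)=1-\gamma\,(\pi*F)(-\infty,y).
\]
Both functions take values in $[1-\gamma,1]$, and $g(r)=1$ for $r\le0$. In particular $g(R_j)=g(Y_j-U_j)$.

Fix the values of the $V_j$ and regard $Z=\prod_{j=1}^n g(Y_j-U_j)/\tilde g(Y_j)$ as a function of the $U_j$. Integrating out $U_n,U_{n-1},\dots,U_1$ in turn gives $\int Z\,dF^n=1$. By (i) and the independence of $U$ and $V$,
\[
D(Q\|F^\ell)\ge\sum_{j=1}^nE\ln g(R_j)-\sum_{j=1}^nE\ln\tilde g(Y_j).
\]
The probability integral transform evaluates both sums. Since $g(R_0)=1$,
\begin{align*}
\sum_{j=1}^nE\ln g(R_j)&=n\int\ln g\,d\pi+E\ln g(R_n)\ge n\int_x^1\ln(1-\gamma s)\,ds-\kappa,\\
\sum_{j=1}^nE\ln\tilde g(Y_j)&=n\int\ln\tilde g\,d(\pi*F)=n\int_0^1\ln(1-\gamma s)\,ds.
\end{align*}
Hence $D(Q\|F^\ell)+\kappa\ge-n\int_0^x\ln(1-\gamma s)\,ds\ge\gamma nx^2/2$.
\end{proof}

The next lemma is stated for a general event $A$, as Section 4 will require.

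\begin{lemma}
Let $U_1,\dots,U_w$ be i.i.d.\ from a continuous distribution $F$. Let $A$ be an event with $P(A)\le\alpha$, given which the $U_i$ are exchangeable. Let $V_i,V_i'$ be i.i.d.\ from $F$ and independent of $(1_A,U_1,\dots,U_w)$. Take an integer $B\ge2$ such that $\ell=\lfloor w/B\rfloor<L$. For $0\le j,k\le\ell$ put
\[
a_{j,k}=P\Bigl(A;\ \sum_{i=1}^r(U_i-V_i)\ge0\ \text{for }r\le j,\quad \sum_{i=1}^r(U_{\ell+i}-V_i')\ge0\ \text{for }r\le k\Bigr).
\]
Then
\[
\sum_{t=1}^La_{(t-1)\wedge\ell,\,(L-t)\wedge\ell}\le\frac{2L\alpha}{w}\,\frac{\lambda+B\kappa}{\gamma}.
\]
\end{lemma}

\begin{proof}
For $u\in\mathbb R^\ell$, put the coordinates of $u$ in a uniformly random order and subtract $V_1,\dots,V_\ell$. Let $q_j(u)$ be the probability that the first $j$ partial sums are nonnegative. Then $1=q_0\ge q_1\ge\dots\ge q_\ell$. Let $U^{(1)},\dots,U^{(B)}$ be consecutive disjoint blocks of length $\ell$, and put
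\[
q(u)=\frac1{\ell+1}\sum_{j=0}^\ell q_j(u),\qquad \bar q=\frac1B\sum_{i=1}^Bq(U^{(i)}).
\]
By exchangeability, $a_{j,k}=E[q_j(U^{(1)})q_k(U^{(2)});A]$.

As $t$ runs from 1 to $L$, the sequence $q_{(t-1)\wedge\ell}(u)$ decreases and $q_{(L-t)\wedge\ell}(u')$ increases. Their averages are at most $q(u)$ and $q(u')$, because $L\ge\ell+1$. Chebyshev's sum inequality therefore gives
\begin{equation}\label{cheb}
\sum_{t=1}^La_{(t-1)\wedge\ell,\,(L-t)\wedge\ell}\le L\,E[q(U^{(1)})q(U^{(2)});A]\le L\,E[\bar q^{\,2};A].
\end{equation}
For the last step, use exchangeability and note that the average of $q(U^{(i)})q(U^{(i')})$ over $i\ne i'$ is at most $\bar q^{\,2}$.

It remains to bound the tail of $\xi=w\bar q^{\,2}/2$. Suppose that $G=\{\xi\ge z\}$ has positive probability. Let $Q_i$ be the conditional law given $G$ of the randomly ordered $i$th block, and apply Lemma 1 to $Q_i$. The event $R_j=0$ says that all backward partial sums of the differences $U-V$, starting from position $j$, are nonnegative. Reversing the first $j$ positions shows that it has probability $E[q_j(U^{(i)})\mid G]$. So the number $x$ in Lemma 1 equals $x_i=E[q(U^{(i)})\mid G]$. By (ii), Jensen's inequality and $B(\ell+1)>w$,
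\[
-\ln P(G)+B\kappa\ge\frac{\gamma(\ell+1)}2\sum_{i=1}^Bx_i^2\ge\frac{\gamma w}{2}\bigl(E[\bar q\mid G]\bigr)^2\ge\gamma z.
\]
Thus $P(\xi\ge z)\le e^{B\kappa-\gamma z}$. Now apply (iii) to \eqref{cheb}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) First let $F$ be continuous, and put $\ell=\lfloor w/B\rfloor$. Then $\ell<L$ and $2\ell\le w$. If $\tau_{MA}\le L$, there is a time $t\le L$ at which $S_{t;w}$ exceeds $c$ and is maximal over $1,\dots,L$. For $r\le\ell$,
\[
S_{t;w}-S_{t-r;w}=\sum_{i=1}^r(X_{t+1-i}-X_{t-w+1-i}),\qquad
S_{t;w}-S_{t+r;w}=\sum_{i=1}^r(X_{t-w+i}-X_{t+i}).
\]
These sums compare two disjoint parts of the window with observations outside it. So a given $t$ has the stated properties with probability at most $a_{(t-1)\wedge\ell,(L-t)\wedge\ell}$, where $A=\{U_1+\dots+U_w>c\}$. Lemma 2 gives the first inequality in \eqref{main}.

For general $F$, replace $X_i$ by $X_i-\varepsilon\eta_i$, with $\eta_i$ independent and uniform on $(0,1)$. The single-window probability remains at most $\alpha$, and the FDP increases to the original FDP as $\varepsilon\downarrow0$. For the second inequality in \eqref{main}, use $\kappa\le\gamma+\gamma^2/\{2(1-\gamma)\}$ and take $\gamma/(1-\gamma)=\sqrt{2\lambda/B}$.

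(b) We may take $L=\lfloor Tw\rfloor\ge1$. Then $B\le2+2/T$, and (a) gives the upper bound. For the lower bound, let $F$ be standard normal and $c=b\sqrt w$, where $1-\Phi(b)=\alpha$. Represent the observations as scaled increments of a Brownian motion $W$. By continuity of its paths, the lower limit of the FDP as $w\to\infty$ is at least
\[
P\Bigl(\max_{0\le u\le T}\{W(u+1)-W(u)\}>b\Bigr).
\]
This stationary process has covariance $(1-|u|)^+$. By Pickands (1969), the probability is asymptotic to $Tb\phi(b)$ as $b\to\infty$. Finally, $b\phi(b)\sim b^2\alpha\sim2\alpha\ln(1/\alpha)$.
\end{proof}

\noindent{\bf Remark 1.} (Signed likelihood ratio charts) Theorem 1 covers every chart whose alarm region has the form $\{S_{t;w}>c\}$. This includes the signed likelihood ratio chart in a one-parameter exponential family, and the $R_t^*$ chart whenever $R_t^*$ is a continuous increasing function of the sum. If the single-window probability is $(1+o(1))(1-\Phi(b))$ as $b\to\infty$, and $L/w$ is bounded away from zero, then
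\[
\mathrm{FDP}\le(1+o(1))\,\frac Lw\,b\,\phi(b).
\]
So \eqref{wu} without its overshoot factor is an asymptotic upper bound in all models at once.

\medskip
\noindent{\bf Remark 2.} (Conditional FDP, run length and POD) The absence of an alarm over a given period is a decreasing event in the observations. Harris' inequality gives
\[
P(\tau_{MA}>s+L)\ge P(\tau_{MA}>s)\,P(\tau_{MA}>L).
\]
Hence \eqref{main} also bounds $\sup_sP(\tau_{MA}\le s+L\mid\tau_{MA}>s)$, the false alarm criterion of Sokolov, et al.\ (2023). Let $\beta=2\alpha(\lambda+2\sqrt\lambda+2)$ be the bound for $L=w$. Summing a geometric series gives $E\tau_{MA}\ge w(1/\beta-1)$ for every $F$.

Now take $w=L$ in a one-parameter exponential family, with $P(S_{1;w}>c)=\alpha$. For a signal that increases the parameter, the POD of the MA chart is at least the power of the Neyman--Pearson test of size $\alpha$. So any procedure with a greater POD has FDP greater than $\alpha$. No such procedure can reduce the FDP by more than the factor $2(\lambda+2\sqrt\lambda+2)$, whatever the family, the signal strength and the signal length.

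\medskip
\noindent{\bf Example 1.} Let $L=w$. For normal observations, the FDP tends as $w\to\infty$ to $1-\Phi(b)^2+\phi(b)\{b\Phi(b)+\phi(b)\}$ (Slepian (1961)). Table 1 compares this value with the first bound in \eqref{main}. The worst-case ratio $\Psi(\alpha,1)/\alpha$ lies between the first two rows. For short windows, Bonferroni's bound remains the better one.

\begin{center}
Table 1. The ratio $\mathrm{FDP}/\alpha$ for $L=w$\\[4pt]
\begin{tabular}{|l|c|c|c|}\hline
 & $\alpha=10^{-3}$ & $\alpha=10^{-6}$ & $\alpha=10^{-9}$\\ \hline
Normal $F$, $w\to\infty$ & 12.4 & 25.5 & 38.9\\
Bound for all $F$ and all $w$ & 27.5 & 43.1 & 58.2\\
Bonferroni's bound & $w$ & $w$ & $w$\\ \hline
\end{tabular}
\end{center}

\section{Generalized MA Chart}
If the signal length is only known to lie between two integers $w_0\leq w_1$, each width receives its own limit $c_w$, and we stop at
\[
\tau_{GMA}=\inf\{t>0: S_{t;w}>c_w\text{ for some }w_0\le w\le w_1\}.
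\]
Wu (2022) uses $c_w=b\sqrt w$. The likelihood ratio limits are $c_w=wI^{-1}(b^2/(2w))$, where $I$ is the increasing branch of the Cram\'er rate function. Both are concave in $w$.

\begin{theorem}
Let $F$ be any distribution on $\mathbb R$, and suppose that $P(S_{1;w}>c_w)\le\alpha$ for $w_0\le w\le w_1$.

{\rm(a)} For arbitrary limits $c_w$ and all $L\geq1$,
\[
P(\tau_{GMA}\le L)\le K\alpha\lambda\Bigl(\frac{L\lambda}{w_0}+\ln\frac{2w_1}{w_0}\Bigr).
\]

{\rm(b)} Let $\alpha\to0$, with $w_1/w_0$ in a compact subset of $(1,\infty)$ and $L/w_0$ in a compact subset of $(0,\infty)$. Uniformly over $F$, $w_0$ and all concave sequences $c_w$,
\begin{equation}\label{gma}
P(\tau_{GMA}\le L)\le(1+o(1))\,L\alpha\lambda^2\Bigl(\frac1{w_0}-\frac1{w_1}\Bigr).
\end{equation}
The leading constant is best possible, and is attained by normal observations.
\end{theorem}

Put $h=\lfloor w_0/(128\lambda)\rfloor$. A \emph{cell} is the family of intervals whose left ends lie in one set of $h+1$ consecutive integers and whose right ends lie in another.

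\begin{lemma}
Under the assumption of Theorem 2, the probability that some monitored window in a given cell exceeds its limit is at most $8\alpha$.
\end{lemma}

\begin{proof}
We may assume that $h\ge1$ and that the cell contains a monitored window. Its largest interval then has length $n\ge w_0\geq 128h$. Let $T_{ij}$ be the sum over that interval after the first $i$ and the last $j$ observations are removed, $0\le i,j\le h$. Let $m_i$ be a median of the sum of $i$ observations, with $m_0=0$. Let $c^*$ be the minimum of $c_{n-i-j}+m_i+m_j$ over the monitored windows of the cell.

An exceedance implies $\max_{i,j}(T_{ij}+m_i+m_j)>c^*$. This maximum is the sum of three independent terms: a middle sum and one maximum at each end. Apply L\'evy's inequality with medians at each end in turn, conditionally on the other two terms. The probability of an exceedance is then at most $4\beta$, where $\beta=P(T_{00}>c^*)$.

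Suppose that $\beta>2\alpha$, and take $(i,j)$ attaining $c^*$. Let $G$ be the event that the first $i$ observations sum to at most $m_i$ and the last $j$ sum to at most $m_j$. Then $P(G)\ge1/4$, and $G$ is independent of $T_{ij}$. On $G\cap\{T_{00}>c^*\}$ we have $T_{ij}>c_{n-i-j}$. Therefore
\[
P(G\mid T_{00}>c^*)\le P(G)\,\alpha/\beta<P(G)/2.
\]
Let $Q$ be the conditional law of the $2h$ end observations given $T_{00}>c^*$. Its total variation distance from $F^{2h}$ exceeds $1/8$, so $D(Q\|F^{2h})>1/32$ by Pinsker's inequality. On the other hand, exchangeability and (ii) give
\[
D(Q\|F^{2h})\le\frac{-\ln\beta}{\lfloor n/(2h)\rfloor}\le\frac{4h\lambda}{w_0}\le\frac1{32}.
\]
This contradiction shows that $\beta\le2\alpha$.
\end{proof}

\begin{lemma}
Let $F$ be arbitrary. Let $y_k$ be the probability that the first $k$ partial sums of an i.i.d.\ sample from $F$ are negative, with $y_0=1$. Let $(U_1,\dots,U_\ell)$ have law $Q$, and put
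\[
R_0=0,\qquad R_j=(R_{j-1}-U_j)^+,\qquad x=\frac1{\ell+1}\sum_{j=0}^\ell P(R_j=0).
\]
Then $\gamma(\ell+1)\,x\,y_\ell\le D(Q\|F^\ell)+\kappa$.
\end{lemma}

\begin{proof}
Put
\[
Z_\ell=(1-\gamma)\prod_{0\le j\le\ell:\ R_j=0}(1-\gamma y_{\ell-j})^{-1}.
\]
For i.i.d.\ steps from $F$, the zeros of $R_j$ form a renewal process whose gaps exceed $k$ with probability $y_k$. We have $Z_0=1$. Conditioning on the first gap gives, by induction,
\[
\int Z_\ell\,dF^\ell=\frac{y_\ell(1-\gamma)+(1-y_\ell)}{1-\gamma y_\ell}=1.
\]
Since $\ln Z_\ell\ge-\kappa+\gamma y_\ell\sum_{j=0}^\ell1\{R_j=0\}$, the claim follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Since $h+1>w_0/(128\lambda)$, the windows with $1\le t\le L$ and $w_0\le w\le2w_0$ are covered by $K\lambda(1+L\lambda/w_0)$ cells. Apply Lemma 3. Then repeat with $2^kw_0$ in place of $w_0$, and sum over $0\leq k\leq\log_2(w_1/w_0)$.

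(b) Put $B=\lceil\sqrt\lambda\rceil$, $\gamma=1-1/\lambda$ and $\ell^*=\lfloor w_1/B\rfloor$. Call the window $(t,w)$ \emph{interior} if
\[
\ell^*<t\le L-\ell^*,\qquad w_0+\ell^*<w\le w_1-\ell^*.
\]
The other monitored windows lie in four strips of width at most $\ell^*+1$ and length $O(w_0)$. These are covered by $O(\lambda^{3/2})$ cells. By Lemma 3 they contribute $O(\alpha\lambda^{3/2})$, which is negligible in \eqref{gma}.

Suppose that there is an alarm and that only interior windows exceed their limits. Among the maximizers of $S_{t;w}-c_w$, select one with the largest width. It is interior. We bound the probability that a given interior window $(t,w)$ is selected.

By concavity there is a $\sigma$ with $c_v\le c_w+\sigma(v-w)$ for $w_0\le v\le w_1$. Let $\ell=\lfloor w/B\rfloor$ and $1\le j\le\ell$. Extending the selected window by $j$ observations at either end strictly lowers $S-c$. Shortening it by $j$ observations does not raise $S-c$. All these windows are monitored. So the variables $X_i-\sigma$ satisfy two conditions at each end: the first $\ell$ partial sums going outward are negative, and the first $\ell$ partial sums going inward are nonnegative.

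Define $y_\ell$ from the law of $X_i-\sigma$, and let $U_1,\dots,U_w$ be the shifted observations in the window. Define $q_j,q,\bar q$ as in Lemma 2, but without subtracting the $V_i$. With $A=\{S_{t;w}>c_w\}$, the probability of selection is at most
\[
y_\ell^2\,E[q_\ell(U^{(1)})q_\ell(U^{(2)});A]\le w^{-2}E[\xi^2;A],\qquad \xi=w\,y_\ell\,\bar q.
\]
Here we used $q_\ell\le q$ and the last step of \eqref{cheb}. Condition on $G=\{\xi\ge z\}$ as in Lemma 2, and apply Lemma 4 to each randomly ordered block. By (ii),
\[
-\ln P(G)+B\kappa\ge\gamma B(\ell+1)\,y_\ell\,E[\bar q\mid G]\ge\gamma z.
\]
Since $B\kappa=o(\lambda)$ and $\gamma\to1$, fact (iii) gives $E[\xi^2;A]\le(1+o(1))\alpha\lambda^2$. Sum over interior windows and use $\sum_{w_0<w\le w_1}w^{-2}\le1/w_0-1/w_1$. This proves \eqref{gma}.

For sharpness, let $F$ be standard normal, $c_w=b\sqrt w$ and $\alpha=1-\Phi(b)$. Let $w_0\to\infty$ with $L/w_0\to T$ and $w_1/w_0\to v_1$. With $W$ a two-sided Brownian motion, the lower limit of the FDP is at least
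\[
P\Bigl(\max_{0\le u\le T,\ 1\le v\le v_1}\frac{W(u)-W(u-v)}{\sqrt v}>b\Bigr).
\]
As $b\to\infty$, this is asymptotic to $T(1-1/v_1)\,b^3\phi(b)/4$ (Siegmund and Venkatraman (1995), Kabluchko (2007)). Finally, $b^3\phi(b)/4\sim\alpha\lambda^2$.
\end{proof}

\noindent{\bf Example 2.} (Repeated significance tests) Take $L=1$ and reverse time. Part (a) then concerns a test based on the sample sum, with level at most $\alpha$, which is repeated at every sample size from $w_0$ to $w_1$. For $w_0\ge\lambda$, its overall level is at most $K\alpha\lambda\ln(2w_1/w_0)$, whatever the null distribution.

\section{Charts in the Multi-parameter Case}
Now let $X_i$ take values in $\mathbb R^p$. In an exponential family, $X_i$ is the vector of sufficient statistics of the $i$th observation. For a nonempty closed convex set $\mathcal C$, define
\[
\tau_{\mathcal C}=\inf\{t>0:S_{t;w}\notin\mathcal C\}.
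\]

\begin{theorem}
Let $F$ be any distribution on $\mathbb R^p$, and suppose that $P(S_{1;w}\notin\mathcal C)\le\alpha$.

{\rm(a)} For all $w,L\ge1$,
\[
P(\tau_{\mathcal C}\le L)\le K\alpha\Bigl(1+\frac{L(p+\lambda)}w\Bigr).
\]

{\rm(b)} As $\lambda/p\to\infty$ and $L\lambda/w\to\infty$, uniformly in $F$ and $\mathcal C$,
\[
P(\tau_{\mathcal C}\le L)\le(2+o(1))\,\frac Lw\,\alpha\lambda .
\]
The constant 2 is best possible, by Theorem 1(b).
\end{theorem}

The new difficulty is that the direction in which the sum leaves $\mathcal C$ depends on the data. We show that it can be replaced by one of $e^{o(\lambda)}$ directions chosen independently of the data, and then apply Lemma 2 to each of them.

\begin{proof}
Let $U_1,\dots,U_w,V_1,\dots,V_w$ be i.i.d.\ from $F$. Put $S=\sum_iU_i$, $A=\{S\notin\mathcal C\}$, and $Y_I=\sum_{i\in I}(U_i-V_i)$. Call a random vector $\theta\in\mathbb R^p$ \emph{admissible} if it is a function of $S$ and of auxiliary variables independent of $(U,V)$. Given $(1_A,\theta)$, the differences $U_i-V_i$ are then exchangeable. For an integer $0\leq n\le w/2$, define
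\[
J(\theta)=\sum_{t=0}^nP\bigl(A;\ \theta\cdot Y_{(0,j]}>0\text{ for }0<j\le t,\quad \theta\cdot Y_{(t,j]}\ge0\text{ for }t<j\le n\bigr).
\]

\medskip
\noindent\emph{Step 1: reduction to a direction.} The distance $\delta(s)$ from $s$ to $\mathcal C$ is convex, and differentiable outside $\mathcal C$. Hence $\nabla\delta(s)\cdot(s-s')\ge\delta(s)-\delta(s')$ for $s\notin\mathcal C$. Let $\theta^*=\nabla\delta(S)$ on $A$, and $\theta^*=0$ elsewhere. Split an alarm according to the first maximizer of $\delta(S_{t;w})$ over $1\le t\le n+1$. The formulas for differences of window sums in the proof of Theorem 1, together with exchangeability, give
\begin{equation}\label{J}
P(\tau_{\mathcal C}\le n+1)\le J(\theta^*).
\end{equation}

\medskip
\noindent\emph{Step 2: a cycle expansion.} For fixed real numbers $z_1,\dots,z_m$, the number of orderings with all partial sums nonnegative equals the number of permutations of $\{1,\dots,m\}$ all of whose cycles have nonnegative sums. This is a case of Theorem 2.2 of Spitzer (1956). Subtracting a small constant from each $z_i$ gives the same statement with ``positive'' in place of ``nonnegative''.

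Average the sum of indicators in $J(\theta)$ over all orderings of $1,\dots,n$. For each choice of the set of indices occupying the first $t$ places, apply the two statements to that set and to its complement. This gives
\[
J(\theta)=E\Bigl[\prod_{I}\bigl(1+\sgn(\theta\cdot Y_I)\bigr);A\Bigr],
\]
where $\sgn0=0$ and $I$ runs over the cycles of an independent uniform permutation of $\{1,\dots,n\}$. If $n_1+\dots+n_k\le n$, the expected number of ordered $k$-tuples of distinct cycles with lengths $n_1,\dots,n_k$ is $1/(n_1\cdots n_k)$. Expanding the product, we obtain
\begin{equation}\label{exp}
J(\theta)=\sum_{k\ge0}\frac1{k!}\sum_{n_1+\dots+n_k\le n}\frac{\mu_\theta(n_1,\dots,n_k)}{n_1\cdots n_k},\qquad
\mu_\theta=E\Bigl[\prod_{j=1}^k\sgn(\theta\cdot Y_{I_j});A\Bigr].
\end{equation}
Here $I_1,\dots,I_k$ are any disjoint sets of sizes $n_1,\dots,n_k\geq1$. The term $k=0$ is $P(A)$.

\medskip
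\noindent\emph{Step 3: a bound for each term.} We claim that, for every admissible $\theta$,
\begin{equation}\label{term}
|\mu_\theta(n_1,\dots,n_k)|\le e\alpha\prod_{j=1}^k(kn_j\rho)^{1/2},\qquad \rho=K(p+\lambda)/w.
\end{equation}
For each $j$, choose $m_j=\lceil w/(2kn_j)\rceil$ sets of size $n_j$. All these sets can be taken disjoint, since their total size is at most $w/2+n\le w$. By exchangeability, each factor in $\mu_\theta$ may be replaced by its average over the corresponding $m_j$ sets.

Let $\Delta_j$ be the supremum, over all fixed directions, of the absolute value of the $j$th average. The $\Delta_j$ are independent. For a fixed direction, the summands are i.i.d.\ and have mean zero by symmetry. Open half-spaces through the origin have Vapnik--Chervonenkis dimension $p$, so $E\Delta_j\le K\sqrt{p/m_j}$ (Vershynin (2018, Theorem 8.3.23)). The bounded differences inequality then gives $(E\Delta_j^\lambda)^{1/\lambda}\le K\sqrt{(p+\lambda)/m_j}$. By H\"older's inequality and independence,
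\[
|\mu_\theta|\le\alpha^{1-1/\lambda}\prod_j(E\Delta_j^\lambda)^{1/\lambda}.
\]
Since $\alpha^{-1/\lambda}\le e$, this proves \eqref{term}.

As $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, it follows that
\[
J(\theta^*)\le e\alpha\sum_{k\ge0}\frac{(4kn\rho)^{k/2}}{k!}.
\]
The series converges for every value of $n\rho$. Take $n=\lfloor w/(p+\lambda)\rfloor\le w/2$. Then \eqref{J} is at most $K\alpha$. Covering $1,\dots,L$ by $\lceil L/(n+1)\rceil$ periods of length $n+1$ proves (a).

\medskip
\noindent\emph{Step 4: few directions suffice.} For (b), fix $M\ge1$ and $\gamma$, and now take $n=\lfloor Mw/\lambda\rfloor$. Eventually $n\le w/2$. If $n=0$, then $w<\lambda$ and Bonferroni's bound suffices. So let $n\ge1$, and put
\[
m=\lfloor w/n\rfloor,\qquad a=\sqrt{\lambda/p},\qquad N=m\lceil e^a\rceil,\qquad H=(2eN/p)^p.
\]
Then $a\to\infty$, $\lambda/(2M)\le m\le2\lambda$, and $n\rho$ is bounded. Also
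\[
\ln H\le p\{a+\ln(8ea^2)\}=o(\lambda).
\]
For any $N$ points $z_i\in\mathbb R^p$, the vector $(\sgn(\theta\cdot z_i))_{i\le N}$ takes at most $\sum_{j\le p}2^j\binom Nj\le H$ values as $\theta$ varies. This is the usual bound for the number of faces of a hyperplane arrangement.

Take $m$ disjoint blocks of $n$ indices in $\{1,\dots,w\}$. Let $Z_i$ be the sum of the first $\nu_i$ differences $U-V$ in the $i$th block, where the $\nu_i$ are independent of everything else and uniform on $\{1,\dots,n\}$. Add an auxiliary sample $Z_{m+1},\dots,Z_N$ of independent copies of $Z_1$. (The use of a much larger auxiliary sample goes back to Devroye (1982).) For each sign pattern realizable on the auxiliary sample, choose one representative direction, as a measurable function of that sample alone. Let $\hat\theta$ be the representative with the same pattern as $\theta^*$. It is admissible.

Put $r=\lceil2(\lambda+\ln H)/a\rceil=o(\lambda)$. Suppose that $\theta^*$ and $\hat\theta$ give different signs to at least $r$ of $Z_1,\dots,Z_m$. Then two sign patterns on $Z_1,\dots,Z_N$ differ in at least $r$ positions, all among the first $m$. The $Z_i$ are i.i.d. Conditioning on the unordered sample, we see that this event has probability at most
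\[
H^2(m/N)^r\le e^{-2\lambda}\le\alpha e^{-\lambda}.
\]
Define
\[
d_i=\alpha^{-1}P\bigl(A;\ \sgn(\theta^*\cdot Y_{(0,i]})\ne\sgn(\hat\theta\cdot Y_{(0,i]})\bigr),\qquad \bar d=\frac1n\sum_{i=1}^nd_i.
\]
By symmetry, $\alpha\bar d$ is the expectation over $A$ of the fraction of disagreements among $Z_1,\dots,Z_m$. Hence $\bar d\le r/m+e^{-\lambda}\to0$.

Clearly $|\mu_{\theta^*}-\mu_{\hat\theta}|\le2\alpha\sum_jd_{n_j}$. Taking the geometric mean of this bound and the one given by \eqref{term},
\[
|\mu_{\theta^*}-\mu_{\hat\theta}|\le4\alpha\Bigl(\sum_{j=1}^kd_{n_j}^{1/2}\Bigr)\prod_{j=1}^k(kn_j\rho)^{1/4}.
\]
We have $\sum_{i\le n}i^{-3/4}\le4n^{1/4}$ and
\[
\sum_{i\le n}i^{-3/4}d_i^{1/2}\le5n^{1/4}\bar d^{\,1/8}.
\]
For the latter, use $d_i\le1$ when $i\le n\bar d^{\,1/2}$, and $\sum_id_i^{1/2}\le n\bar d^{\,1/2}$ for the remaining $i$. So \eqref{exp} gives
\begin{equation}\label{close}
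|J(\theta^*)-J(\hat\theta)|\le5\alpha\,\bar d^{\,1/8}\sum_{k\ge1}\frac{4^k(kn\rho)^{k/4}}{(k-1)!}=o(\alpha).
\end{equation}

\medskip
\noindent\emph{Step 5: application of Lemma 2.} Condition on the auxiliary sample. Then $A$ splits into at most $H$ events $A_v$, determined by $S$, on each of which $\hat\theta$ is a constant $\theta_v$. Put $\alpha_v=P(A_v)$, and discard those with $\alpha_v=0$.

Add independent $N(0,\varepsilon^2)$ errors to the scalars $\theta_v\cdot U_i$ and $\theta_v\cdot V_i$. Lemma 2 applies to the perturbed scalars and the event $A_v$, with $n+1$ in place of $L$ and
\[
2\le B=\lfloor w/(n+1)\rfloor+1\le\lambda/M+1.
\]
In the corresponding sum $J$, the $t$th term is at most $a_{t\wedge\ell,(n-t)\wedge\ell}$. This sum is therefore at most
\[
\frac{2(n+1)}{w\gamma}\,\alpha_v\{\ln(e/\alpha_v)+B\kappa\}.
\]
The expansion \eqref{exp} holds for the perturbed scalars with $A_v$ in place of $A$. As $\varepsilon\to0$, each of its terms converges to the unperturbed term. This is true even in the presence of ties, because the error sums over disjoint sets are independent and symmetric. The displayed bound thus holds for the contribution of $A_v$ to $J(\hat\theta)$.

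By concavity, $\sum_v\alpha_v\ln(e/\alpha_v)\le\alpha(\lambda+\ln H)$. Combine this with \eqref{J}, \eqref{close} and $(n+1)\lambda/w\ge1$ to get
\[
P(\tau_{\mathcal C}\le n+1)\le\frac{2(n+1)\alpha\lambda}{w}\cdot\frac{1+\kappa/M+o(1)}{\gamma}.
\]
Since $1\leq n\le Mw/\lambda=o(L)$, we can cover $1,\dots,L$ by $(1+o(1))L/(n+1)$ periods of length $n+1$. Hence
\[
\limsup\frac{P(\tau_{\mathcal C}\le L)}{L\alpha\lambda/w}\le\frac{2(1+\kappa/M)}{\gamma}.
\]
None of the error terms depends on $F$ or $\mathcal C$. Let $M\to\infty$ and then $\gamma\to1$.
\end{proof}

\noindent{\bf Example 3.} (Likelihood ratio and $t$ charts) In an exponential family with cumulant function $\psi$, the likelihood ratio statistic for a change from $\theta_0$ is
\[
W_t=2\sup_\theta\bigl\{(\theta-\theta_0)\cdot S_{t;w}-w\psi(\theta)+w\psi(\theta_0)\bigr\}.
\]
It is a supremum of affine functions of $S_{t;w}$. So its acceptance regions, with or without Bartlett adjustment, are closed and convex. Let $p$ be fixed and $L/w$ be bounded away from zero. If the single-window probability is asymptotic to $P(\chi_p^2>b^2)$ as $b\to\infty$, then
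\[
\mathrm{FDP}\le(1+o(1))\,\frac Lw\,b^2\,P(\chi^2_p>b^2).
\]

The $t$ chart for an increase in mean from zero, with unknown variance and a positive limit, is a function of the sum $s_1$ and the sum of squares $s_2$. Its acceptance region has the form $\{s_2\ge0,\ s_1\le c\sqrt{s_2}\}$ with $c>0$. This set is closed and convex, so Theorem 3 applies with $p=2$ for every error distribution.

\medskip
\noindent{\bf Example 4.} (Convexity cannot be dropped) The chart for an increase in variance with unknown mean is also a function of $(s_1,s_2)$, but its acceptance region is not convex. Let the observations be $\pm1$ with equal probabilities, and let $w$ be even. The sample variance is $1-(s_1/w)^2$. With a limit just below 1, the chart alarms exactly when $s_1=0$, so $\alpha\sim\sqrt{2/(\pi w)}$.

The sums at times 1 and $w+1$ are independent and symmetric, and the moving sum passes through even integers in steps of at most 2. It therefore visits zero by time $L=w+1$ with probability at least $1/2$. The bound in Theorem 3(a), however, is $O(w^{-1/2}\ln w)$. For this chart, calibration of a single window does not give the same protection without assumptions on the model.

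\medskip
Two questions remain open here. We have proved that the normal distribution is least favourable to first order as $\alpha\to0$, but we have not identified the worst case at a fixed $\alpha$. For limits $c_w$ that are not concave, Theorem 2 gives the worst-case order of the FDP but not its leading constant.

\section*{References}
\begin{description}
\item[{\rm Arias-Castro, E., Castro, R. M., T\'anczos, E., Wang, M., 2018.}] Distribution-free detection of structured anomalies: permutation and rank-based scans. {\em Journal of the American Statistical Association} {\bf 113}, 789--801.
\item[{\rm Csisz\'ar, I., 1984.}] Sanov property, generalized $I$-projection and a conditional limit theorem. {\em Annals of Probability} {\bf 12}, 768--793.
\item[{\rm Devroye, L., 1982.}] Bounds for the uniform deviation of empirical measures. {\em Journal of Multivariate Analysis} {\bf 12}, 72--79.
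\item[{\rm Devroye, L., Lugosi, G., 2008.}] Local tail bounds for functions of independent random variables. {\em Annals of Probability} {\bf 36}, 143--159.
\item[{\rm Fang, X., Siegmund, D., 2016.}] Poisson approximation for two scan statistics with rates of convergence. {\em Annals of Applied Probability} {\bf 26}, 2384--2418.
\item[{\rm Haiman, G., 2007.}] Estimating the distribution of one-dimensional discrete scan statistics viewed as extremes of 1-dependent stationary sequences. {\em Journal of Statistical Planning and Inference} {\bf 137}, 821--828.
\item[{\rm Impagliazzo, R., Moore, C., Russell, A., 2014.}] An entropic proof of Chang's inequality. {\em SIAM Journal on Discrete Mathematics} {\bf 28}, 173--176.
\item[{\rm Kabluchko, Z., 2007.}] Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.
\item[{\rm Kabluchko, Z., Wang, Y., 2014.}] Limiting distribution for the maximal standardized increment of a random walk. {\em Stochastic Processes and their Applications} {\bf 124}, 2824--2867.
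\item[{\rm Keller, N., Klein, O., 2019.}] Biased halfspaces, noise sensitivity, and local Chernoff inequalities. {\em Discrete Analysis}. arXiv:1710.07429.
\item[{\rm K\"ohne, J., Mies, F., 2025.}] At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item[{\rm Lai, T. L., 1974.}] Control charts based on weighted sums. {\em Annals of Statistics} {\bf 2}, 134--147.
\item[{\rm Pickands, J., 1969.}] Upcrossing probabilities for stationary Gaussian processes. {\em Transactions of the American Mathematical Society} {\bf 145}, 51--73.
\item[{\rm Siegmund, D., 1988.}] Approximate tail probabilities for the maxima of some random fields. {\em Annals of Probability} {\bf 16}, 487--501.
\item[{\rm Siegmund, D., Venkatraman, E. S., 1995.}] Using the generalized likelihood ratio statistic for sequential detection of a change-point. {\em Annals of Statistics} {\bf 23}, 255--271.
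\item[{\rm Slepian, D., 1961.}] First passage time for a particular Gaussian process. {\em Annals of Mathematical Statistics} {\bf 32}, 610--612.
\item[{\rm Sokolov, G., Spivak, V. S., Tartakovsky, A. G., 2023.}] Detecting an intermittent change of unknown duration. arXiv:2210.17342.
\item[{\rm Spitzer, F., 1956.}] A combinatorial lemma and its application to probability theory. {\em Transactions of the American Mathematical Society} {\bf 82}, 323--339.
\item[{\rm Vershynin, R., 2018.}] {\em High-Dimensional Probability.} Cambridge University Press, Cambridge.
\item[{\rm Wu, Y., 2022.}] Sequential detection of transient signals with exponential family distribution. arXiv:2206.11471.
\end{description}
\end{document}
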